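# A Rank Criterion for the Equivalence of Tied Gaussian and Log-Linear HMMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian and log-linear HMMs are known to induce the same posteriors if their transition parameters are untied or tied in certain special ways. This paper treats arbitrary finite topologies and arbitrary state tying, imposed on both models. We attach to a tied topology a non-negative integer, the defect, which is computable by Gaussian elimination. Defect zero implies equivalence. If the model has loops and a sentence-end symbol, as in continuous speech recognition, defect zero is also necessary for equivalence of the path posteriors. For left-right recognition models with a one-state silence word and no skips, it is necessary even if only word posteriors are compared. With skips, tying the transitions exactly like the emissions does not guarantee equivalence. Without the sentence-end assumption, deciding equivalence of the path posteriors is coNP-hard.

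**Index Terms:** Gaussian HMMs, CRFs, state tying, weight pushing

## 1. Introduction

A log-linear HMM (LHMM) is a conditional random field (CRF) with the structure of a Gaussian HMM (GHMM), but without its normalization constraints. Heigold, Lehnen, Schlüter and Ney [1] showed that these constraints do not restrict the posteriors of bigram taggers, of word- and phone-based HMMs, or of their combination with m-gram language models; see also [2, 3]. We use their notion of equivalence, at two levels.

**Definition 1** *A log-linear and a generative family are* equivalent *if they induce the same set of posteriors over paths. They are* word-equivalent *if they induce the same set of posteriors over word sequences.*

Equivalence implies word-equivalence by summing over alignments.

Untied models are well understood. Smith and Johnson [4] normalize weighted grammars after multiplying the weights by a small factor per observed symbol. For automata, the normalization step is weight pushing [5, 6], and a position-dependent version for chain CRFs appears in [7]. The difficulty is that normalization can separate parameters that were tied. According to [1], phone-based models remain equivalent if the transitions are tied no more coarsely than the emissions. No converse is proved there.

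Exact criteria are known for a related question without observations: when is a constrained Markov model an exponential family? Duarte and Görgen [8] characterize toric probability tree models by identities between backward sums. Takeuchi and Nagaoka [9] treat context trees. Watanabe and Wolfer [10] give a dimension criterion for linearly constrained irreducible chains. Our Lemma 1 adapts the ideas of [8, 10].

Posteriors, however, leave more freedom. The weights can be multiplied by a factor per frame, the emission scores can be multiplied by a common function, and the alignment may be hidden. Our contribution is to determine when this freedom helps.

Sec. 2 gives a sufficient condition for all tied models and proves it necessary for models with loops and a sentence-end symbol. Sec. 3 turns it into three tying rules for speech recognition and proves converses at the word level. Sec. 4 shows that the problem becomes coNP-hard without the sentence-end assumption.

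## 2. Tied Finite-State Models

Consider an automaton with a finite state set $Q$, an initial state $q_0\in Q$, and a final state $q_{\rm end}\notin Q$. The tying partitions $Q$ into $k$ classes. Class $\sigma$ owns a non-empty label set $A_\sigma$, and $A$ is the disjoint union of these sets. Each $q\in\sigma$ has exactly one arc for each $a\in A_\sigma$, leading to a state $qa$.

Some classes with a single label are *emitting*: their arcs consume one frame. Their labels form the set $E$. We assume that every state lies on a complete path, i.e., one from $q_0$ to $q_{\rm end}$, and that every cycle contains an emitting arc.

For a complete path $\pi$, let $N(\pi)$ be the vector of label counts and $e_1,\dots,e_T$ the emitting labels, where $T=T(\pi)$. The two models are

$$p_{\rm CRF}(\pi|x_1^T)\propto e^{\alpha\cdot N(\pi)}\prod_{t=1}^T b_{e_t}(x_t),\qquad p_{\rm Gen}(\pi,x_1^T)=\prod_{a}p_a^{N_a(\pi)}\prod_{t=1}^Tp(x_t|e_t).$$

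Here $\alpha\in\mathbb R^A$ is free, while $p_a>0$ and $\sum_{a\in A_\sigma}p_a=1$. The admissible vectors $\log p$ form a manifold $\mathcal S\cong\mathbb R^{|A|-k}$.

The emission model may be any of the usual pairs:

- $b_e(x)=\exp(\lambda_e^\top x)$ and Gaussians with pooled covariance;
- second-order features and Gaussians with individual covariances;
- mixtures of either type;
- positive tables over a finite alphabet.

For each pair, the scores $b_e\equiv1$ are allowed. Moreover, either side can be converted into the other by a relation

$$g(x)\,b_e(x)=\zeta_e\,p(x|e)\qquad\text{with } g>0,\ \zeta_e>0. \tag{1}$$

This is the construction of [2]. To obtain Gaussians, take $g(x)=\exp(-c\|x\|^2)$ with large $c$ and complete the squares.

**Backward sums.** Let $M_\alpha(q,q')=\sum_{a:\,qa=q'}e^{\alpha_a}$ for $q,q'\in Q$. Let $D$ be the open set of $\alpha$ for which $M_\alpha$ has spectral radius below 1. On $D$, the total weights $Z_q(\alpha)$ of the paths from $q$ to $q_{\rm end}$ are the unique solution of

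$$Z_q=\sum_a e^{\alpha_a}Z_{qa},\qquad Z_{q_{\rm end}}=1. \tag{2}$$

They are positive, and they are rational functions of the $e^{\alpha_a}$.

As in [4], we introduce a factor $z>0$ per frame and write $\alpha_z=\alpha+(\log z)1_E$. As $z\to0$, the matrix $M_{\alpha_z}$ tends to a nilpotent matrix. Hence $\alpha_z\in D$ for small $z$.

Weight pushing suggests the probabilities

$$p_a=e^{\alpha_a}Z_{qa}/Z_q. \tag{3}$$

They are normalized by Eq. (2), but they may depend on $q$. This motivates the next definition.

**Definition 2** *A function $\varphi$ on the states with $\varphi(q_{\rm end})=0$ is a* tied potential *if $(\nabla\varphi)_a=\varphi(q)-\varphi(qa)$ depends only on $a$. Let $\Phi$ be the vector space of tied potentials. The* defect *is $\delta=k-\dim\Phi$.*

Computing $\delta$ requires only the rank of a linear system in $|Q|$ unknowns.

The converse statements use two structural conditions. Call a class *final* if one of its states has an arc to $q_{\rm end}$.

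- **(C1) Loops.** Every complete path visits a state that lies on a cycle with exactly one emitting arc.
- **(C2) Sentence end.** Each label of a final class leads to $q_{\rm end}$ either from all states of the class (an *end label*) or from none (a *continuing label*). Each final class has labels of both kinds. Every non-empty path between states of final classes contains an emitting arc.

**Theorem 1** *For every topology and state tying, and each of the above emission models:*

*(a) If $\delta=0$, the two families are equivalent.*

*(b) If (C1) holds and $\delta\ge2$, they are not equivalent.*

*(c) If (C1) and (C2) hold, they are equivalent if and only if $\delta=0$.*

Call $\alpha$ *balanced* if $\alpha\in\mathcal S+\nabla\Phi$, and *normalizable* if $\alpha_z$ is balanced for some $z>0$. The proof consists of three lemmas.

**Lemma 1** *A vector $\alpha$ is balanced if and only if $\alpha\in D$ and $\log Z(\alpha)\in\Phi$. Furthermore, $\delta\ge0$, and $\delta=0$ if and only if every $\alpha\in D$ is balanced.*

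**Proof** Let $\alpha=\log p+\nabla\varphi$. Then $M_\alpha$ is diagonally similar to $M_{\log p}$, the transient part of a Markov chain that is absorbed with probability 1. So $\alpha\in D$, and telescoping gives $Z_q=e^{\varphi(q)}$. Conversely, if $\log Z\in\Phi$, then Eq. (3) defines tied probabilities with $\alpha=\log p+\nabla\log Z$.

It follows that $(\log p,\varphi)\mapsto\log p+\nabla\varphi$ is a smooth injection of $\mathcal S\times\Phi\cong\mathbb R^{|A|-\delta}$ into $D$. Invariance of domain gives $\delta\ge0$. If $\delta>0$, the image has measure zero and is not all of $D$.

If $\delta=0$, the image is open, again by invariance of domain. The condition $\log Z\in\Phi$ consists of the identities

$$Z_{qa}Z_{q'}=Z_{q'a}Z_q\qquad(q,q'\in\sigma,\ a\in A_\sigma). \tag{4}$$

These are rational identities valid on a non-empty open set, so they hold throughout $D$. ∎

Note that $l\cdot N(\pi)$ is constant over complete paths if and only if $l\in\nabla\Phi$. One direction is telescoping. For the other, define $\varphi(q)$ as the sum of $l$ along a path from $q$ to $q_{\rm end}$. Prefixing a fixed path from $q_0$ to $q$ shows that the choice of path is irrelevant. Consequently, $\alpha$ is normalizable if and only if there are $p$, $z$ and $C$ with

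$$\prod_a p_a^{N_a(\pi)}=C\,z^{T(\pi)}e^{\alpha\cdot N(\pi)}\qquad\text{for all }\pi. \tag{5}$$

Let $L$ be the space of all $l$ for which $l\cdot N(\pi)$ depends only on $T(\pi)$.

**Lemma 2** *If every $\alpha$ is normalizable, the two families are equivalent. Under (C1), the converse holds, and $L=\nabla\Phi+\mathbb R1_E$.*

**Proof** By Eq. (1), every generative posterior is log-linear. Given an LHMM, replace $b_e$ by $p(\cdot|e)$ and add $\log\zeta_e$ to $\alpha_e$. This preserves the posteriors. Now apply Eq. (5) to the new vector $\alpha$. The factor $Cz^T$ cancels in Bayes' rule, which proves equivalence.

Assume (C1). Clearly $\nabla\Phi+\mathbb R1_E\subseteq L$. Let $l\in L$. Inserting $n$ copies of a one-frame cycle into $\pi$ gives a path with $T(\pi)+n$ frames and value $l\cdot N(\pi)+nc_\pi$ for some $c_\pi$. Compare two such progressions at all large lengths. This shows that $c_\pi=c$ and $l\cdot N(\pi)-cT(\pi)$ are independent of $\pi$. Hence $l-c1_E\in\nabla\Phi$.

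Finally, assume equivalence and take any $\alpha$ with $b_e\equiv1$. The posterior is a function $P(\pi|T)$ that does not depend on the features. Integrating $p_{\rm Gen}(\pi,x_1^T)=P(\pi|T)\,p_{\rm Gen}(x_1^T)$ over $x_1^T$ gives $\alpha-\log p\in L$. So $\alpha$ is normalizable. ∎

The factor $z$ provides one extra degree of freedom, so counting dimensions cannot settle the case $\delta=1$. The next lemma constructs weights for which no value of $z$ works.

**Lemma 3** *If (C2) holds and $\delta\ge1$, some $\alpha$ is not normalizable.*

**Proof** Number the final classes $\sigma=1,\dots,n$, choose a state $r_\sigma$ in each, and let $R$ be their union. Call the weights of all other classes *inner weights*.

Let $Y_{q\sigma}(z)$ be the total weight under $\alpha_z$ of the paths from $q$ that stop at their first visit to $R$, and do so in class $\sigma$. For $q\in R$, only the empty path counts. This is a power series in $z$ with non-negative coefficients. It converges for small $z$ and depends only on the inner weights. For $X\in\mathbb R^n$, put

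$$\hat Z_q(z,X)=\sum_\sigma Y_{q\sigma}(z)X_\sigma .$$

For states $q,q'$ of one class and a label $a$ with $qa\ne q_{\rm end}$, consider

$$f(z,X)=\hat Z_{qa}\hat Z_{q'}-\hat Z_{q'a}\hat Z_q. \tag{6}$$

This is a quadratic form in $X$.

*Step 1: necessary equations.* Suppose that $\alpha_z$ is balanced. Eq. (4) for the end labels shows that $Z$ has a constant value $X_\sigma>0$ on each final class. Every path to $q_{\rm end}$ passes through $R$, so $Z_q=\hat Z_q(z,X)$. Thus all forms (6) vanish at $(z,X)$, and

$$X_\sigma=\xi_\sigma+\sum_{a\in A_\sigma\text{ continuing}}e^{\alpha_a}\hat Z_{r_\sigma a}(z,X), \tag{7}$$

where $\xi_\sigma$ is the total weight of the end labels of $\sigma$.

*Step 2: for some inner weights, some $f$ is not identically zero.* Suppose otherwise, and let $\alpha\in D$. By (C2), the coefficients of $X$ on the right of Eq. (7) are $O(z)$. So Eq. (7) has a positive solution $X$ for small $z$.

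For $q,q'$ in one final class, $f=0$ gives $\hat Z_{qa}=\hat Z_{q'a}$. Hence $\hat Z(z,X)$ satisfies Eq. (2) for $\alpha_z$ at every state of $R$. Outside $R$, it does so by construction. Therefore $Z(\alpha_z)=\hat Z(z,X)$, and Eq. (4) holds for all small $z$. Being rational in $z$, it also holds at $z=1$. Lemma 1 now gives $\delta=0$, a contradiction.

*Step 3: choice of the remaining weights.* Fix inner weights and a form $f$ as in Step 2. Write $f=z^o\,(f_o(X)+O(z))$ with a quadratic form $f_o\ne0$. Put

$$K=|Q|+1,\qquad \xi_\sigma=\omega^{2^\sigma},\qquad B=\prod_\sigma[\xi_\sigma,K\xi_\sigma].$$

Distinct unordered pairs $\{\sigma,\sigma'\}$, including those with $\sigma=\sigma'$, have distinct sums $2^\sigma+2^{\sigma'}$. For large $\omega$, one monomial of $f_o$ therefore dominates the others on $B$, and $f_o$ has no zero there. Fix such an $\omega$. By compactness, there is an $\varepsilon>0$ with

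$$f(z,X)\ne0\qquad(0<z\le\varepsilon,\ X\in B). \tag{8}$$

Let $G_\sigma(z)=\sum_{a\in A_\sigma\text{ continuing}}\hat Z_{r_\sigma a}(z,\xi)$. This series has non-negative coefficients. Its order at zero is at least 1 by (C2), and at most $|Q|$ because a shortest path to $R$ repeats no state. After decreasing $\varepsilon$, we thus have

$$1\le zG_\sigma'(z)/G_\sigma(z)\le K\qquad(0<z\le\varepsilon). \tag{9}$$

Give the end labels of $\sigma$ total weight $\xi_\sigma$, and each continuing label the weight $\xi_\sigma/G_\sigma(\varepsilon)$. This completes the definition of $\alpha$.

*Step 4: no $z$ works.* Suppose that $\alpha_z$ is balanced. With $y_\sigma=X_\sigma/\xi_\sigma$, Eq. (7) becomes $y=\mathbf 1+Py$, where $P\ge0$ has row sums $G_\sigma(z)/G_\sigma(\varepsilon)$.

If $z\ge\varepsilon$, the row sums are at least 1. This gives $\min y\ge1+\min y$, which is impossible.

If $u=z/\varepsilon<1$, integrating Eq. (9) places the row sums in $[u^K,u]$. Hence

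$$\frac1{1-u^K}\le\min y\le\max y\le\frac1{1-u}.$$

Since $1-u^K\le K(1-u)$, we obtain $X/\min y\in B$. By Step 1 and homogeneity, $f(z,X/\min y)=0$. This contradicts Eq. (8). ∎

**Proof of Theorem 1** (a) For small $z$, the vector $\alpha_z$ lies in $D$ and is balanced by Lemma 1. Lemma 2 applies, and Eq. (1) and (3) give the generative model explicitly.

(b) The normalizable vectors form the set $\mathcal S+\nabla\Phi+\mathbb R1_E$. This is a smooth image of $\mathbb R^{|A|-\delta+1}$ and has measure zero. Apply Lemma 2.

(c) Combine (a) with Lemmas 2 and 3. ∎

The bigram, word-based and phone-based constructions of [1] fall under part (a). Indeed, Eq. (4) always holds at emitting states, where $Z_q=e^{\alpha_e}Z_{qe}$. It also holds if the other states are untied, or are tied only between copies of a sub-automaton with a single exit, such as a phone. In the latter case, the backward sum at the exit cancels from $Z_{qa}/Z_q$.

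## 3. Automatic Speech Recognition (ASR)

We now specialize to continuous speech recognition with tied emissions, tied transitions and tied language model histories.

**Language model.** The histories $h$ are non-emitting states with classes $[h]$. The initial history forms its own class and has no end label. Every other history class has one end label, and every history class has at least one word label. A word label $w$ leads from $h$ to a history $hw$ through a copy of a non-empty chain of HMM states. The chain is determined by the label. A sentence $W$ is the sequence of word labels on a complete path.

**Transition probabilities.** An HMM state $s$ consists of an emitting state with label $e(s)$, followed by a non-emitting state of transition class $\tau(s)$. The labels *loop*, *forward* and, for some classes, *skip* lead to positions $s$, $s+1$ and $s+2$. The position following the last HMM state is $hw$, and the last HMM state has no skip.

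This model satisfies (C1) and (C2). Its defect can be read off three graphs:

- $\Gamma_1$, on the emission labels, joins $e(s)$ and $e(s')$ if $\tau(s)=\tau(s')$.
- $\Gamma_2$, on the transition classes, joins $\tau(s+1)$ and $\tau(s'+1)$ if $\tau(s)=\tau(s')$ and this class has a skip.
- $\Gamma_3$, on the history classes, joins $[hw]$ and $[h'w]$ if $[h]=[h']$.

**Theorem 2** *In the ASR model, $\delta=\delta_1+\delta_2+\delta_3$, where $\delta_i$ is the number of vertices of $\Gamma_i$ minus its number of connected components. Hence the two families are equivalent if and only if*

*(R1) $\tau(s)$ determines $e(s)$;*

*(R2) $\tau(s)$ determines $\tau(s+1)$ whenever $\tau(s)$ has a skip;*

*(R3) $[h]$ and $w$ determine $[hw]$.*

**Proof** Let $\varphi\in\Phi$ and $v=\nabla\varphi$. Write $\psi(s)$ for the value of $\varphi$ on entering position $s$ of a chain.

The loop gives $v_{\tau(s),\rm loop}=-v_{e(s)}$. So $e\mapsto v_e$ is constant on the components of $\Gamma_1$.

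The drop $\psi(s)-\psi(s+1)=v_{\tau(s),\rm forward}-v_{\tau(s),\rm loop}$ depends only on $\tau(s)$. Denote it by $u_{\tau(s)}$. A skip gives $v_{\tau(s),\rm skip}=v_{\tau(s),\rm forward}+u_{\tau(s+1)}$. So $u$ is constant on the components of $\Gamma_2$.

The end labels force $\varphi(h)$ to depend only on $[h]$. A word label gives $v_w=\varphi(h)-\varphi(hw)-\sum_su_{\tau(s)}$, with the sum taken over its chain. So $[h]\mapsto\varphi(h)$ is constant on the components of $\Gamma_3$.

Conversely, any three functions that are constant on these components determine a unique potential, by working backwards through each chain. The same equations show that it is tied. Thus $\dim\Phi$ is the total number of components, while $k$ is the total number of vertices. Theorem 1(c) completes the proof. ∎

For example, a single global loop/forward class with an untied language model has defect $|E|-1$.

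**Hidden alignments.** Word posteriors reveal less than path posteriors, so the converse for word-equivalence needs its own argument.

**Theorem 3** *In the ASR model, assume that some sentence $W_0$ consists of a single HMM state (silence).*

*(a) If there are no skips, the two families are word-equivalent if and only if $\delta=0$. This holds for each emission model of Sec. 2.*

*(b) Allow skips, and use single Gaussians with pooled covariance on $\mathbb R^d$. Assume that HMM states at distance one or two within a sentence have different emission labels. Fix pairwise distinct vectors $\lambda_e$ whose affine hull has dimension $d'$. If $\delta\ge2+d'(d'+3)/2$, then for almost every $\alpha$ no GHMM has the word posteriors of the LHMM. In particular, under these assumptions $\delta\ge4$ excludes word-equivalence.*

**Proof** (a) Sufficiency follows from Theorem 1(a). For necessity, take any $\alpha$ with $b_e\equiv1$. Let $Z(W,T)$ be the total weight of the paths of $W$ with $T$ frames. Integrating out the features as in Lemma 2 gives $p_{\rm Gen}(W,T)=C_TZ(W,T)$.

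For $W=W_0$, both $p_{\rm Gen}(W,T)$ and $Z(W,T)$ are positive geometric sequences in $T\ge1$. So $C_T=Cz^T$ for some $C,z>0$.

Put $m_s=\exp(\alpha_{e(s)}+\alpha_{\tau(s),\rm loop})$. Taking generating functions in $T$ yields, for every $W$,

$$\prod_{s\in W}\frac{y}{1-p_{\tau(s),\rm loop}\,y}\ \propto\ \prod_{s\in W}\frac{y}{1-zm_s\,y}.$$

Comparing poles shows that each $zm_s$ is one of the generative loop probabilities.

First choose $\alpha$ so that distinct pairs $(e(s),\tau(s))$ have distinct values $m_s$. Then there are at most as many such pairs as transition classes, which proves (R1).

Now let $\alpha$ be arbitrary. The weights $Cz^{T(\pi)}e^{\alpha\cdot N(\pi)}$ form a distribution whose marginal on sentences is the generative language model. Given $W$, the state durations are independent and geometric with ratios $zm_s<1$. By (R1), these ratios depend only on $\tau(s)$. Using them as loop probabilities gives Eq. (5). Hence every $\alpha$ is normalizable, and Lemma 3 gives $\delta=0$.

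(b) Let $e_0$ be the emission label of $W_0$. Subtracting $\lambda_{e_0}$ from all $\lambda_e$, we may assume $\lambda_{e_0}=0$. A GHMM with means $\mu_e$ and covariance $\Sigma$ has $p(x|e)/p(x|e_0)=\exp(\kappa_e^\top x+\beta_e)$, where

$$\kappa_e=\Sigma^{-1}(\mu_e-\mu_{e_0}),\qquad \beta_e=-\tfrac12\kappa_e^\top\Sigma\kappa_e-\mu_{e_0}^\top\kappa_e. \tag{10}$$

Extend $\beta$ by zero outside $E$, and put $\gamma=\log p+\beta$. Suppose that the word posteriors agree. Dividing the posterior of $W$ by that of $W_0$ gives

$$\sum_\pi e^{\gamma\cdot N(\pi)}\prod_te^{\kappa_{e_t}^\top x_t}=C_T\sum_\pi e^{\alpha\cdot N(\pi)}\prod_te^{\lambda_{e_t}^\top x_t},$$

where both sums run over the paths of $W$ with $T$ frames.

Exponentials of distinct linear forms are linearly independent. So every $\lambda_e$ occurs among the vectors $\kappa_{e'}$. Since the $\lambda_e$ are distinct, $\kappa_e=\lambda_{\rho(e)}$ for a permutation $\rho$ of $E$.

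By the assumption on neighbouring states, a path is determined by its sentence and its emission labels. Comparing coefficients therefore shows that applying $\rho$ to the emission labels defines a length-preserving bijection $\pi\mapsto\pi^\rho$, with

$$\gamma\cdot N(\pi)=\log C_{T(\pi)}+\alpha\cdot N(\pi^\rho).$$

Fix $\rho$. The pairs $(\gamma,\alpha)$ satisfying these equations for some constants $C_T$ form a linear space, in which $\gamma=0$ forces $\alpha\in L$. Thus the class of $\alpha$ in $\mathbb R^A/L$ is a fixed linear function of $\gamma$.

By Eq. (10), $\beta_e$ is a quadratic polynomial without constant term in $\lambda_{\rho(e)}$. So $\beta$ lies in a fixed linear space of dimension at most $d'(d'+3)/2$. The attainable classes of $\alpha$ therefore lie in a smooth image of a manifold of dimension at most

$$|A|-k+d'(d'+3)/2\ <\ |A|-k+\delta-1\ \le\ \dim(\mathbb R^A/L).$$

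The last inequality uses Lemma 2. Such an image has measure zero, and there are finitely many $\rho$. For the final claim, choose the $\lambda_e$ on a line. ∎

**Skips.** Take silence and five words with HMM states $(a,a_i,c)$, $i=1,\dots,5$, and allow a skip from $a$ to $c$. Let each of the eight state names define both an emission label and a transition class. Use an untied bigram model that forbids silence after silence.

The transitions are tied exactly like the emissions, so the rule of [1] is met. However, $\Gamma_2$ joins $a_1,\dots,a_5$, so $\delta=4$. By Theorem 3(b), pooled-covariance GHMMs and LHMMs are not even word-equivalent. The rule of [1] is thus exact for loop/forward chains with an untied language model, but it does not extend to arbitrary tying with skips.

## 4. The Borderline Case

Under (C1) alone, Theorem 1 leaves only $\delta=1$ undecided. Both outcomes occur in this case, and no polynomial-time test separates them unless P = NP.

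**Theorem 4** *Deciding equivalence is coNP-hard for automata that satisfy (C1) and have defect one.*

**Proof** Given a graph with $m$ edges and an integer $1\le J\le m$, it is NP-complete to decide whether some cut has at least $J$ edges [11]. We use three kinds of blocks, each with a single exit:

- For each vertex $i$, $H_i$ is one HMM state with loop and forward transitions. It has its own emission label $e_i$ and its own transition class.
- For each edge $ij$, $H_{ij}$ is a non-emitting state, with its own class, that branches into copies of $H_i$ and $H_j$.
- $H_*$ branches in the same way into copies of all $H_i$.

All copies of a block are tied. The chain $U$ consists of $J$ copies of $H_*$ and, for each edge $ij$, one copy each of $H_i$ and $H_j$. The chain $V$ consists of two copies of $H_{ij}$ for each edge. Both chains end in $q_{\rm end}$.

Two further states $q_0,q_1$ form a class with two labels. Both labels lead from $q_0$ to $q_1$. From $q_1$, they lead into $U$ and $V$, respectively. Condition (C1) holds.

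A tied potential is specified by $k$ numbers: the drops along the labels $e_i$, the drops across the blocks $H_i$, $H_{ij}$ and $H_*$, and $\varphi(q_0)-\varphi(q_1)$. The only constraint is that the drops across $U$ and $V$ agree. This constraint is non-trivial because $H_*$ occurs only in $U$. Hence $\delta=1$.

Let $m_i$ be the weight under $\alpha$ of the cycle in $H_i$. Then $\alpha_z\in D$ if and only if $z<z_c=1/\max_im_i$. Eq. (4) holds automatically inside the blocks. For the class $\{q_0,q_1\}$, it says that the total weights of the two chains agree. So $\alpha$ is normalizable if and only if $Z_U(z)=Z_V(z)$ for some $z\in(0,z_c)$.

The total weight of $H_i$ is $c_iz/(1-m_iz)$ with $c_i>0$. Branching blocks have positive linear combinations of these weights. Since $U$ has $J$ more blocks than $V$, we get $Z_U/Z_V\to0$ as $z\to0$.

Let $I$ be the set of vertices with maximal $m_i$. As $z\uparrow z_c$, we have $Z_U/Z_V\sim c\,(z_c-z)^{-\nu}$ with $c>0$ and

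$$\nu=J+\sum_{ij}\Big(1_I(i)+1_I(j)-2\max\{1_I(i),1_I(j)\}\Big)=J-\operatorname{cut}(I).$$

If every cut has fewer than $J$ edges, the ratio tends to infinity for every $\alpha$. By continuity it takes the value 1, so every $\alpha$ is normalizable.

If $\operatorname{cut}(I)\ge J$ for some $I$, choose the $m_i$ to be maximal exactly on $I$. The ratio is then bounded on $(0,z_c)$. Scaling down the branching weights of $H_*$ makes it smaller than 1 throughout, without changing $z_c$. This $\alpha$ is not normalizable.

By Lemma 2, the two families are equivalent exactly if the graph has no cut with at least $J$ edges. ∎

## 5. Conclusions

For tied models with loops and a sentence-end symbol, a single rank computation decides whether GHMMs and LHMMs have the same path posteriors. For left-right recognition models, the criterion reduces to the rules (R1)–(R3). Without the sentence-end condition, the problem is coNP-hard.

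The criterion is also exact for word posteriors if the recognition model has a one-state silence word and no skips. With skips, our word-level converse requires pooled single Gaussians, distinct neighbouring emission labels and defect at least four. The remaining word-level cases are not settled here.

## 6. References

[1] G. Heigold, P. Lehnen, R. Schlüter, and H. Ney, "On the equivalence of Gaussian and log-linear HMMs," in *Proc. Interspeech*, 2008, pp. 273–276.

[2] G. Heigold, R. Schlüter, and H. Ney, "On the equivalence of Gaussian HMM and Gaussian HMM-like hidden conditional random fields," in *Proc. Interspeech*, 2007, pp. 1721–1724.

[3] G. Heigold, H. Ney, P. Lehnen, T. Gass, and R. Schlüter, "Equivalence of generative and log-linear models," *IEEE Trans. Audio, Speech, and Language Processing*, vol. 19, no. 5, pp. 1138–1148, 2011.

[4] N. A. Smith and M. Johnson, "Weighted and probabilistic context-free grammars are equally expressive," *Computational Linguistics*, vol. 33, no. 4, pp. 477–491, 2007.

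[5] M. Mohri, "Weighted automata algorithms," in *Handbook of Weighted Automata*. Springer, 2009.

[6] S. Agarwal and A. Thakkar, "Localising stochasticity in weighted automata," arXiv:2602.23805, 2026.

[7] E. Azeraf, E. Monfrini, and W. Pieczynski, "On equivalence between linear-chain conditional random fields and hidden Markov chains," arXiv:2111.07376, 2021.

[8] E. Duarte and C. Görgen, "Equations defining probability tree models," arXiv:1802.04511, 2018.

[9] J. Takeuchi and H. Nagaoka, "Information geometry of the family of Markov kernels defined by a context tree," in *Proc. IEEE Information Theory Workshop*, 2017.

[10] S. Watanabe and G. Wolfer, "Characterization of exponential families of lumpable stochastic matrices," arXiv:2412.08400, 2024.

[11] M. R. Garey, D. S. Johnson, and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theoretical Computer Science*, vol. 1, no. 3, pp. 237–267, 1976.
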